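\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Limits to estimating the transition time in bipartite random-access networks with edge dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random-access networks on a bipartite interference graph with parts $U$ and $V$. The activation rates are of order $r^{\beta}$ on $U$ and $r^{\beta'}$ on $V$, with $\beta'>\beta+1$, and every potential edge flips at rate $\lambda=r^{-\alpha}$. Sfragara showed that, when the edges are not too slow, the typical mean transition time from $U$ to $V$ is of order $1/\lambda$ as $r\to\infty$, and left the pre-factor open. We determine how accurately this pre-factor can be computed, for $-\beta<\alpha<1$ and $\alpha/\beta\notin\mathbb Z$. It can be estimated in polynomial time within a ratio $(4/3)^{|U|}$ times a polynomial. The base $4/3$ is optimal unless $\mathrm P=\mathrm{NP}$: for every rational $\alpha\in(0,1)$, with the graph and $\beta$ as input, it is NP-hard to tell a pre-factor at most $1$ from a pre-factor at least $(4/3-\varepsilon)^{|U|}$. For fixed exponents, the same gap is NP-hard when one node of $V$ starts active. For fixed exponents, the usual initial state and edges that are not too slow, we give an explicit formula that is accurate up to a quasi-polynomial factor.
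\end{abstract}

\section{Motivation and background}

This paper takes up the question with which \cite{S} ends, namely, whether the order of the mean transition time in a dynamic network can be refined to an explicit pre-factor. In Section~\ref{ss:back} we recall what is known. In Section~\ref{ss:question} we explain in which sense the refinement is impossible.

\subsection{Random access and user mobility}
\label{ss:back}

In a random-access network each device decides on its own when to transmit, and refrains from doing so while an interfering device is transmitting. The active devices therefore form an independent set of an interference graph. At high activation rates the network stays for a long time near one maximal independent set, and the other devices starve. On a bipartite graph, the duration of starvation is measured by the time needed to hand the medium from one part to the other.

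For queue-based activation rates, this transition time was analyzed in \cite{BdHNS18} on complete bipartite graphs and in \cite{BdHNS20} on arbitrary bipartite graphs, where a greedy algorithm describes the transition. Sfragara \cite{S} modeled user mobility by letting every potential edge flip at rate $\lambda$. The main result of that paper, \cite[Theorem 3.3]{S}, says that the mean transition time, conditioned on typical behavior, is of order $1/\lambda$ whenever the edges are fast enough to compete with the static transition.

\subsection{The pre-factor}
\label{ss:question}

The order $1/\lambda$ does not depend on the graph, so all the information about the network sits in the pre-factor. Finding an explicit formula for it is proposed as future work in \cite[Section 6]{S}. The static theory gives reason for hope. For instance, the subcritical pre-factor in \cite[Theorem 3.6]{S} is read off from a run of the greedy algorithm, and varies only by a factor polynomial in the size of the graph.

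We show that edge dynamics change this completely. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable function of the graph and the exponents gives even the exponential growth rate of the pre-factor in $|U|$. We also find the exact amount of uncertainty that must remain in the worst case, which is a factor $4/3$ per node of $U$.

\section{Model description}

In this section we recall the model of \cite{S} and introduce the process that describes it on time scale $1/\lambda$. We write $|U|=M$, $|V|=N$ and $n=MN$, and we assume $M,N\ge2$ throughout. The neighborhoods of a node $v\in V$ and of a set $A\subseteq V$ are denoted by $\partial v$ and $\partial A$.

\subsection{Nodes, queues and edges}

Every node is active or inactive, and adjacent nodes are never both active. An active node deactivates at rate $1$. An inactive node $w$ attempts to activate at rate $\phi_w(t)$, and succeeds if it has no active neighbor. Work arrives at the nodes as independent compound Poisson processes with exponential jumps, and is served at speed $c$ while the node is active. The queue length $Q_w(t)$ starts from $\gamma_Ur$ on $U$ and from $\gamma_Vr$ on $V$, where $\gamma_U\ge\gamma_V>0$.

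\begin{assumption}[\textbf{Activation rates}]
\label{a:rates}
Let $\beta>0$ and $\beta'>\beta+1$. The rates are either queue-based, with $\phi_u=BQ_u^{\beta}$ on $U$ and $\phi_v=B'Q_v^{\beta'}$ on $V$ for constants $B,B'>0$, or fixed, with $\phi_u=r^\beta$ on $U$ and $\phi_v=r^{\beta'}$ on $V$.
\end{assumption}

The graph $G(t)$ starts from a bipartite graph $G$. Each of the $n$ potential edges flips between present and absent at rate $\lambda$, independently. If an edge appears between two active nodes, then the one in $U$ deactivates.

\begin{assumption}[\textbf{Speed of the edges}]
\label{a:speed}
Let $\lambda=r^{-\alpha}$ with $-\beta<\alpha<1$ and $\alpha/\beta\notin\mathbb Z$. We put $h=\lceil\alpha/\beta\rceil\ge0$, so that
\begin{equation}
\label{e:h}
\beta(h-1)<\alpha<\beta h.
\end{equation}
\end{assumption}

For $A\subseteq V$ and $v\in V\setminus A$, the \emph{free set} and the \emph{residual degree} are
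\begin{equation}
F(A)=U\setminus\partial A,\qquad D(v,A)=|\partial v\cap F(A)|.
\end{equation}

\begin{definition}[\textbf{Transition time}]
Start the network with graph $G$ and with exactly the nodes of $A\cup F(A)$ active. The transition time $\T_{G,A}$ is the hitting time of the configuration $\mathbf 1_V$ in which exactly the nodes of $V$ are active. The case $A=\emptyset$ is the transition from $\mathbf 1_U$ studied in \cite{S}.
\end{definition}

\subsection{The peeling process}

Call $A\subseteq V$ \emph{closed} if $D(v,A)>h$ for all $v\notin A$. The \emph{closure} of $A$ is obtained by adding nodes of residual degree at most $h$, one at a time, until the set is closed. Since residual degrees cannot increase as the set grows, the order does not matter.

The greedy algorithm of \cite{BdHNS20} starts from $\emptyset$ and repeatedly adds a node of least residual degree. The largest residual degree that it selects is denoted by $d^*$. Thus the closure of $\emptyset$ differs from $V$ exactly when $d^*>h$, that is, when $\alpha<\beta(d^*-1)$. For $\alpha>0$ this is the competitive case of \cite{S}.

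\begin{definition}[\textbf{Peeling process}]
Let $\Gamma_s=G(s/\lambda)$, so that the edges of $\Gamma$ flip at rate $1$. We write $F_s$ and $D_s$ for free sets and residual degrees in $\Gamma_s$. Let $A_0$ be the closure of $A$ in $G$, and at each flip time $s$ let $A_s$ be the closure of $A_{s-}$ in $\Gamma_s$. Put
\begin{equation}
\tau=\inf\{s\ge0\colon |F_s(A_s)|\le h\},\qquad C_h(G,A)=\E[\tau],\qquad C_h(G)=C_h(G,\emptyset).
\end{equation}
\end{definition}

Note that $(\Gamma_s,A_s)$ is a Markov chain and that $A_\tau=V$. Either $\tau=0$, which can be checked in polynomial time, or $\tau$ is at least the first flip time, and then
\begin{equation}
\label{e:trivial}
C_h(G,A)\ge 1/n.
\end{equation}

\section{Main results}

In this section we first state the threshold for estimating the pre-factor (Theorem~\ref{t:main}). We then turn to fixed exponents (Theorems~\ref{t:one} and \ref{t:formula}). Assumptions~\ref{a:rates} and \ref{a:speed} are in force throughout, and the limit $r\to\infty$ is always taken with the graph fixed.

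\subsection{The threshold}

We need the following preliminary fact, which identifies $C_h$ as the pre-factor.

\begin{proposition}[\textbf{Existence of the pre-factor}]
\label{p:limit}
For all $G$ and $A$, and all events $\mathcal E_r$ with $\P(\mathcal E_r)\to1$,
\begin{equation}
\lim_{r\to\infty}\lambda\,\E[\T_{G,A}]=\lim_{r\to\infty}\lambda\,\E[\T_{G,A}\mid\mathcal E_r]=C_h(G,A).
\end{equation}
\end{proposition}

It therefore makes no difference whether we condition on typical behavior. We say that an algorithm \emph{estimates $C$ within ratio $\rho$} if it returns a rational number $L$ with $L\le C\le\rho L$.

\begin{theorem}[\textbf{Threshold for estimating the pre-factor}]
\label{t:main}
\leavevmode
\begin{itemize}
\item[\rm(i)] There is a deterministic polynomial-time algorithm that, given $G$ and $h$, estimates $C_h(G)$ within ratio $2n^3(4/3)^M$.
\item[\rm(ii)] Fix $\varepsilon\in(0,\frac13)$, a rational $\alpha\in(0,1)$, and $\beta'=2$. Given $G$ and a rational $\beta\in(0,1)$ with $\alpha/\beta\notin\mathbb Z$, it is NP-hard to distinguish between
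\begin{equation}
C_h(G)\le1\qquad\text{and}\qquad C_h(G)\ge\big(\tfrac43-\varepsilon\big)^M.
\end{equation}
This remains true when $G$ is connected, $N$ is at most a power of $M$ that depends only on $\varepsilon$, and $\alpha<\beta(d^*-1)<1$.
\end{itemize}
Consequently, unless $\mathrm P=\mathrm{NP}$, the ratio in {\rm(i)} cannot be improved to $n^{\mathcal O(1)}(\frac43-\varepsilon)^M$.
\end{theorem}

In the terminology of \cite{S}, the hard instances have competitive dynamics and lie in the subcritical regime.

\subsection{Fixed exponents}

In Theorem~\ref{t:main}(ii) the exponent $\beta$ is part of the input. This is no longer needed once a single node of $V$ is active. The next result covers fast dynamics ($\alpha<0$) as well as slow dynamics ($\alpha>0$).

\begin{theorem}[\textbf{One active node}]
\label{t:one}
Fix $\alpha,\beta,\beta'$ and $\varepsilon\in(0,\frac13)$. For every $G$ and $a\in V$ we have $C_h(G,\{a\})\le n^2(4/3)^M$. Given $G$ and $a$, it is NP-hard to distinguish between $C_h(G,\{a\})\le1$ and $C_h(G,\{a\})\ge(\frac43-\varepsilon)^M$, even when $N$ is at most a power of $M$ that depends only on $\varepsilon$.
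\end{theorem}

For the initial state $\mathbf 1_U$ and small $h$, on the other hand, the exponential growth rate of the pre-factor is explicit. For $k\ge0$ put
\begin{equation}
\Theta_k=(1-2^{-k-1})^{-M},
\end{equation}
so that $\Theta_0=2^M$ and $\Theta_1=(4/3)^M$.

\begin{theorem}[\textbf{Explicit formula}]
\label{t:formula}
Suppose that $d^*>h$. Let $A_0$ be the closure of $\emptyset$ in $G$, let $k=|A_0|$ and $\ell=h+1+\lceil3\log_2n\rceil$, and let $d_v$ be the degree of $v$ in $G$. Put
\begin{equation}
\label{e:pi}
\Pi=\prod_{v\in V\setminus A_0}\pi_{d_v},\qquad
\pi_d=\sum_{j=h}^{(d\wedge\ell)-1}\binom{M-1}{j}^{-1}\Bigg/\sum_{j=h}^{(M\wedge\ell)-1}\binom{M-1}{j}^{-1}.
\end{equation}
Then, with an absolute implied constant,
\begin{equation}
\log C_h(G)=\log(1+\Pi\,\Theta_k)+\mathcal O\big((h+1)\log^3n\big).
\end{equation}
\end{theorem}

The error is $o(M)$ when $h+1=o(M/\log^3n)$, while the hard instances of Theorem~\ref{t:main}(ii) have $h$ of order $M/\log n$. So, unless $\mathrm P=\mathrm{NP}$, the growth of $\alpha/\beta$ in our reduction is necessary up to a factor of order $\log^2n$.

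\subsection{Discussion and related work}

\noindent\textbf{Intuition.}
Suppose that $a$ is the only active node of $V$ and that the edges have equilibrated. A node $u$ blocks $v$ when $uv$ is present and $ua$ is absent, which has probability $\frac14$. If $h=o(M)$, then $v$ must wait for a time of about $(4/3)^M/\lambda$. We build graphs in which the network falls into this trap only if a few well-chosen edges at $a$ disappear almost at once. These edges must encode a vertex cover of a given hypergraph. With a small cover, the depth of the trap outweighs the cost of entering it. Without one, it does not. The probability of entering the trap is small in $M$ but does not vanish as $r\to\infty$, so conditioning on typical behavior does not remove it.

\medskip
\noindent\textbf{Assumptions.}
The condition $\alpha<1$ keeps the queues essentially constant during the transition, and $\alpha>-\beta$ lets free nodes reactivate between flips. When $\alpha/\beta$ is an integer, one class of nodes activates on the same time scale as the flips. We do not treat this case, which includes the regular dynamics of \cite{S}.

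\medskip
\noindent\textbf{Related work.}
The closest work is \cite{S}, where the integer $h$ appears as $\hat d$ in the proof of Theorem 3.3, and where Lemma 4.2 computes the time needed to isolate one node. The principle that an activated node of $V$ keeps its neighbors blocked comes from \cite[Lemma 2.2]{BdHNS20}. Proposition~\ref{p:limit} combines these ideas, and we prove it in full because we need convergence of the mean. Sharp pre-factors for static hard-core dynamics are obtained in \cite{dHNT} under isoperimetric hypotheses.

On the computational side, \cite{BBM} proves hardness of estimating the convergence time of general Markov chains. Exact computation is \#P-hard for expected arrival times in stochastic temporal graphs \cite{AMNRSZ} and for activation probabilities in asynchronous bootstrap percolation \cite{AMR}. Our result concerns approximation, for one specific dynamics, with matching exponential bounds. Its source of hardness is the theorem of Dinur, Guruswami, Khot and Regev \cite{DGKR}. Replacing each vertex by a block of copies is a standard device in such reductions (see \cite{GL}).

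\section{Analysis of the peeling process}

In this section we bound the time that the peeling process spends in a trap, and then we prove Proposition~\ref{p:limit}.

\subsection{Escape and trapping}

At time $s$ an edge differs from its initial state with probability
\begin{equation}
p(s)=\tfrac12(1-e^{-2s}).
\end{equation}
Put $s_*=\frac12\log(4n)\le n/2$. For $s\ge s_*$ we have $e^{-2s}\le1/(4MN)$. Hence, from any initial graph and for $k+1\le N$,
\begin{equation}
\label{e:mix}
\Big|\,2^{k+1}\,\P(\text{$k+1$ given edges are in given states at time }s)-1\Big|\le\frac1{2M}.
\end{equation}

\begin{lemma}[\textbf{Escape}]
\label{l:escape}
If $0\le k\le |A|\wedge(N-1)$, then $C_h(G,A)\le n^2\Theta_k$.
\end{lemma}

\begin{proof}
Fix $A'\subseteq A$ of size $k$ and $v\notin A$. Whether $u$ contributes to $D_s(v,A')$ is decided by $k+1$ edges at $u$. By \eqref{e:mix} and independence, from any initial graph,
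\[
\P(D_{s_*}(v,A')=0)\ge\Big(1-2^{-k-1}-\frac{2^{-k-1}}{2M}\Big)^M\ge\Theta_k^{-1}\Big(1-\frac1{2M}\Big)^M\ge\frac1{2\Theta_k}.
\]
Inspecting the graph at multiples of $s_*$, we see that $v$ joins $A_s$ after a mean time of at most $2s_*\Theta_k\le n\Theta_k$. Once $A_s=V$, the same computation bounds the mean time until every node of $U$ has a neighbor among $k+1$ fixed nodes of $V$. The free set is then empty. There are at most $N+1\le n$ such waiting times.
\end{proof}

\begin{lemma}[\textbf{Trapping}]
\label{l:trap}
Let $A\subsetneq V$ have size $k$. Let $g\ge1$ be an integer, $\ell=h+1+g$ and $z\in(0,\frac12]$. Suppose that, in $G$,
\begin{equation}
\label{e:trapcond}
z^g\le n^{-3},\qquad |F(A)|\ge2^{k+2}(k+1)\ell/z.
\end{equation}
\begin{itemize}
\item[\rm(i)] If $v\notin A$ and $D(v,A)\ge\ell$, then $\P(D_s(v,A)\le h+1)\le n^{-3}$ for all $s\ge0$.
\item[\rm(ii)] If $D(v,A)\ge\ell$ for all $v\notin A$, then
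\begin{equation}
C_h(G,A)\ge\frac{\Theta_k}{11n^2}\Big(\frac{h+1}{eM}\Big)^{h+1}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $D_s(v,A)=\sum_{u\in U}I_u$, where $I_u$ indicates that at time $s$ the node $u$ is adjacent to $v$ and to no node of $A$. These indicators are independent.

(i) Let $p=p(s)$ and choose $\ell$ nodes of $\partial v\cap F(A)$ in $G$. For each of them $\P(I_u=0)\le(k+1)p$, so
\[
\E[z^{I_u}]\le z+(k+1)p\le z\,e^{(k+1)p/z}.
\]
There are at least $|F(A)|/2$ other nodes in $F(A)$. For each of these $\P(I_u=1)\ge p(1-p)^k\ge p2^{-k}$, so $\E[z^{I_u}]\le\exp(-p2^{-k-1})$. By \eqref{e:trapcond}, the product of all these bounds is at most $z^\ell$. Markov's inequality gives $\P(D_s(v,A)\le h+1)\le z^{\ell-h-1}\le n^{-3}$.

(ii) Let $y=(h+1)/M<1$ and $s\ge s_*$. By \eqref{e:mix}, for every $u\in U$,
\[
\E[y^{I_u}]\le1-(1-y)\Big(1-\frac1{2M}\Big)2^{-k-1}\le(1-2^{-k-1})\Big(1+y+\frac1M\Big).
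\]
Hence $\P(D_s(v,A)\le h+1)\le\psi$, where $\psi=y^{-(h+1)}e^{h+2}/\Theta_k$.

The set $A$ is closed in $G$, and a flip changes each $D_s(v,A)$ by at most $1$. So $A_s$ can first grow only at a flip just before which some $v\notin A$ has residual degree $h+1$. Flips occur at total rate $n$. The mean number of such flips in $[0,t]$ is therefore at most
\[
nN(s_*n^{-3}+t\psi)\le\tfrac14+\tfrac12n^2t\psi,
\]
where we used $N\le n/2$ and $s_*\le n/2$. For $t=1/(2n^2\psi)$ we get $\P(\tau>t)\ge\frac12$. Thus $\E[\tau]\ge1/(4n^2\psi)$, and $4e<11$.
\end{proof}

\subsection{From the network to the peeling process}

\begin{proof}[Proof of Proposition~\ref{p:limit}]
We use the same process $\Gamma$ for all $r$ and show that $\lambda\T_{G,A}\to\tau$ in $L^1$, which implies both limits.

Consider first a \emph{truncated network}, in which the rates are computed from the projection of $Q_w(t)$ onto $[\frac12Q_w(0),2Q_w(0)]$. Let $\tilde\T$ be its transition time. Its activation rates lie in $[\kappa_1r^\beta,\kappa_2r^\beta]$ on $U$ and in $[\kappa_1r^{\beta'},\kappa_2r^{\beta'}]$ on $V$, for positive constants $\kappa_1,\kappa_2$. We generate the activation attempts by thinning Poisson clocks with the upper rates. Each such clock contains a Poisson process of \emph{sure ticks}, with the lower rate, that are never discarded.

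In Steps 1--3 we condition on $\Gamma$. Let $s_0=0$, let $s_1<s_2<\cdots$ be the flip times, and write $\tau=s_{j^*}$, which is finite by Lemma~\ref{l:escape}. ``With high probability'' refers to $r\to\infty$.

\medskip\noindent
\emph{Step 1: activated nodes keep blocking.} Let $K(t)$ be the set of nodes of $V$ that have been active at some time in $[0,t]$. Let $\theta$ be the first time at which a node of $K$ has an active neighbor. Before $\theta$, an inactive node of $K$ reactivates at its next sure tick. Integrating over the last deactivation tick, we find for every $t$ that
\[
\P(\theta\ge t,\text{ some node of $K$ is inactive at }t-)\le N\int_0^\infty e^{-\kappa_1r^{\beta'}x}\,dx=\mathcal O(r^{-\beta'}).
\]
At time $\theta$ an edge flips or an activation clock in $U$ ticks. In both cases some node of $K$ is inactive just before, because an active node of $V$ wins every conflict. Hence
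\[
\P(\theta\le s_{j^*+1}/\lambda)=\mathcal O(r^{-\beta'})+\mathcal O(r^{\alpha+\beta-\beta'})=o(1).
\]

\medskip\noindent
\emph{Step 2: upper bound.} Divide time into slots of length $r^{-\beta}$. Call a slot \emph{good} for $S\subseteq U$ if the following hold.
\begin{itemize}
\item[-] Each node of $S$ has a deactivation tick in the first half of the slot and no activation tick in the slot.
\item[-] Each node of $V$ has a sure tick in the second half of the slot and no deactivation tick in the slot.
\end{itemize}
Slots are good independently, with probability of order $r^{-\beta|S|}$. An interval of length of order $r^\alpha$ contains of order $r^{\alpha+\beta}$ slots. By \eqref{e:h}, with high probability it contains a good slot for each $S$ with $|S|\le h$.

Consider a slot before $\theta$ that contains no flip, and suppose that $A'\subseteq K$ at its start. If it is good for $\partial v\cap F(A')$, then $v\in K$ at its end. If $A'=V$ and it is good for $F(V)$, then it ends in $\mathbf 1_V$.

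For small $\delta>0$ and each $j\le j^*$, split $[s_j/\lambda,(s_j+\delta)/\lambda]$ into $N+1$ equal pieces, and use one piece for each node added in the closure. By induction on $j$, with high probability $A_{s_j}\subseteq K$ after $N$ pieces. For $j=j^*$ the network hits $\mathbf 1_V$ in the last piece. So $\lambda\tilde\T\le\tau+\delta$ with high probability. With $A=\emptyset$, Steps 1 and 2 hold uniformly over all initial configurations and queue lengths of the truncated network.

\medskip\noindent
\emph{Step 3: lower bound.} For $j<j^*$ put $F^j=F_{s_j}(A_{s_j})$ and $H^j=F^j\cap F^{j-1}$, with $H^0=F^0$. Then $|H^j|>h$, and in $\Gamma_{s_j}$ every $v\notin A_{s_j}$ has more than $h$ neighbors in $H^j$. This is clear if $H^j=F^j$. Otherwise flip $j$ deletes an edge at a node of $A_{s_{j-1}}$. In that case $A_{s_j}=A_{s_{j-1}}$ and $H^j=F^{j-1}$, and the claim follows because $A_{s_{j-1}}$ was closed and $s_{j-1}<\tau$.

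We show by induction on $j<j^*$ that, with high probability, $K\subseteq A_{s_j}$ and some node of $U$ is active throughout $[s_j/\lambda,s_{j+1}/\lambda)$, and all of $F^j$ is active at the end of this interval. By the initial condition or the induction hypothesis, the interval starts with $K\subseteq A_{s_j}$ and with all of $H^j$ active.

For $u\in F^j$, let $\xi_u$ start from the state of $u$, and let it be switched off by deactivation ticks and on by sure ticks. As long as $K\subseteq A_{s_j}$, the node $u$ is active whenever $\xi_u$ is on. For $u\in H^j$ the processes $\xi_u$ are independent, and each is off with probability $\mathcal O(r^{-\beta})$ at any given time. The mean number of times that one of them is switched off while $h$ others are off is $\mathcal O(r^{\alpha-\beta h})=o(1)$. So, with high probability, at most $h$ of them are ever off together. Then no node outside $A_{s_j}$ can be the first to activate, and $U$ is never entirely inactive. Since $\alpha+\beta>0$, with high probability all $\xi_u$ with $u\in F^j$ are on at the end of the interval. This completes the induction, and $\lambda\tilde\T\ge\tau$ with high probability.

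\medskip\noindent
\emph{Step 4: convergence of the mean.} We have shown that $\lambda\tilde\T\to\tau$ in probability. Let $b=4n^22^M+1$. By Lemma~\ref{l:escape} with $k=0$, Markov's inequality and the uniformity in Step 2, for large $r$ the truncated network hits $\mathbf 1_V$ within time $b/\lambda$ with probability at least $\frac12$ from any state. Hence $\P(\lambda\tilde\T>jb)\le2^{-j}$, and the convergence holds in $L^1$.

For a small constant $\delta'>0$, the two networks agree up to time $\delta'r$, except with probability exponentially small in $r$. Indeed, queues decrease at speed at most $c$, and the input satisfies a Chernoff bound. Since $\alpha<1$, it follows that $\P(\T_{G,A}\ne\tilde\T)$ decays faster than any power of $r$. By the Cauchy--Schwarz inequality, it remains to check that $\E[\T_{G,A}^2]\le r^{\mathcal O(1)}$.

Start the original network from any state. Require that each node of $V$ receives work at least $4c+1$ during $[0,1]$ and has no deactivation tick during $[1,4]$. Its activation rate is then bounded away from zero on $[1,4]$. In three consecutive intervals of length $1\wedge\lambda^{-1}$ starting at time $1$, require first that all edges disappear, then that no edge flips and every node of $V$ attempts to activate, and finally that all edges appear. This has probability at least $r^{-\mathcal O(1)}$ and leads to $\mathbf 1_V$ by time $4$. Repeating the attempt gives the moment bound.
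\end{proof}

\section{Proofs of the main results}

We first give the algorithm. We then describe one construction that proves both hardness results, and we end with the explicit formula.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
If $\tau=0$, then return $0$. Otherwise, let $\sigma$ be the first time at which some node of $V$ has degree at most $h$, which is the first time at which $A_s\neq\emptyset$. By \eqref{e:trivial}, the strong Markov property and Lemma~\ref{l:escape} with $k=1$,
\begin{equation}
\label{e:sandwich}
\max\{\E[\sigma],1/n\}\le C_h(G)\le\E[\sigma]+n^2(4/3)^M.
\end{equation}
Let $f(s)=\P(\sigma>s)$ and $\Sigma=\sum_{j\ge1}2^{j-1}f(2^j)$. Since $f$ is non-increasing, $\Sigma\le\E[\sigma]\le2\Sigma+2$. From any graph, a given node is isolated one time unit later with probability at least $p(1)^M\ge3^{-M}$. Hence $f(2^j)\le\exp(-2^j3^{-M})\le2\cdot9^M4^{-j}$, and the terms with $j>5M$ contribute at most $(9/32)^M<\frac14$ to $\Sigma$.

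If some initial degree is at most $h$, then $f=0$. Otherwise, since the degrees are independent birth-death chains, $f(s)$ is a product of $N$ row sums of $\exp(s\Lambda)$. Here $\Lambda$ is the generator of the degree chain restricted to $\{h+1,\dots,M\}$, an integer matrix of norm at most $2M$. We compute $\exp(\Lambda)$ from its Taylor series and square it $5M$ times. The exact matrices are substochastic, so each squaring multiplies a small error by at most $3$, and polynomially many bits suffice.

In polynomial time we thus obtain $\hat\Sigma\in[\Sigma-\frac12,\Sigma]$, so that $\hat\Sigma\le\E[\sigma]\le2\hat\Sigma+3$. Return $L=\max\{\hat\Sigma,1/n\}$. By \eqref{e:sandwich},
\[
L\le C_h(G)\le\big(2+3n+n^3(4/3)^M\big)L\le2n^3(4/3)^ML.\qedhere
\]
\end{proof}

\subsection{Proofs of the lower bounds}

We use the following result of \cite{DGKR}, in the unweighted form stated in \cite[Theorem 5]{GL}. A vertex cover is a set of vertices that meets every hyperedge.

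\begin{theorem}[\textbf{Hypergraph vertex cover} \cite{DGKR}]
\label{t:dgkr}
Fix an integer $q\ge3$ and a small $\delta>0$. Given a $q$-uniform hypergraph on $m$ vertices, it is NP-hard to distinguish the case where some vertex cover has size at most $(1+\delta)m/(q-1)$ from the case where every vertex cover has size at least $(1-\delta)m$.
\end{theorem}

Given $\varepsilon$, choose $\eta>0$ with $\frac43\,2^{-16\eta}>\frac43-\varepsilon$. For a large enough constant $q$, Theorem~\ref{t:dgkr} shows that it is NP-hard to distinguish between
\begin{itemize}
\item[(Yes)] some vertex cover has size at most $\eta m$;
\item[(No)] every vertex cover has size at least $m/2$.
\end{itemize}
We may assume that there is at least one hyperedge and, by taking disjoint copies, that $m$ is large. In this subsection $o(\cdot)$ refers to $m\to\infty$.

\medskip\noindent
\textbf{Construction.} Put
\begin{equation}
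g=\lceil\log_2m\rceil,\qquad w=2gm,\qquad M=qg^2m,\qquad R=2^{4gq},
\end{equation}
so that $w=o(M)$, and let $h$ be any integer with $0\le h\le w$. The set $U$ consists of a block $W_x$ of $2g$ nodes for each vertex $x$ of the hypergraph, a set $Z$ of $h+1$ nodes, and a set $P$ of $M-w-h-1$ further nodes. Write $W=\bigcup_xW_x$.

A \emph{test} is a set $T=\bigcup_{x\in e}T_x$, where $e$ is a hyperedge and each $T_x\subset W_x$ has size $g$. The set $V$ consists of
\begin{itemize}
\item[-] a node $a$ with neighborhood $W$;
\item[-] for each test $T$, $R$ nodes with neighborhood $Z\cup T$, called the \emph{copies} of $T$;
\item[-] for each $u\in P$, a node with neighborhood $Z\cup W\cup\{u\}$.
\end{itemize}
The resulting graph $G$ is connected. There are at most $m^q2^{2gq}\le2^{3gq}$ tests, so for large $m$ we have $N\le2^{3gq+1}R$ and $M\le2^{gq-1}$. Hence
\begin{equation}
\label{e:size}
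n\le R^2\le(2m)^{8q}\le M^{8q},
\end{equation}
and $G$ can be built in polynomial time. With respect to $\{a\}$, the copies have residual degree $h+1$ and the other nodes have residual degree $h+2$. So $\{a\}$ is closed.

\begin{lemma}[\textbf{A small cover opens the trap}]
\label{l:yes}
In case {\rm(Yes)}, $C_h(G,\{a\})\ge(\frac43-\varepsilon)^M$ for large $m$.
\end{lemma}

\begin{proof}
Let $S$ be a vertex cover with $|S|\le\eta m$. Consider the event that the first $2g|S|$ flips delete, in a prescribed order, the edges between $a$ and $\bigcup_{x\in S}W_x$. By \eqref{e:size}, its probability is
\[
n^{-2g|S|}\ge R^{-4g\eta m}=2^{-16\eta M}.
\]
These flips do not decrease any residual degree, so $A_s$ stays equal to $\{a\}$. Every test has at least $g$ nodes in the freed blocks. Hence afterwards every $v\ne a$ has residual degree at least $\ell=h+1+g$.

We apply Lemma~\ref{l:trap}(ii) to the new graph, with $k=1$ and $z=2^{-24q}$. Condition \eqref{e:trapcond} holds for large $m$, because $z^g=R^{-6}\le n^{-3}$, the free set has size at least $M-w$, and $\ell=o(M)$. By the strong Markov property,
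\[
C_h(G,\{a\})\ge2^{-16\eta M}\,\frac{(4/3)^M}{11n^2}\Big(\frac{h+1}{eM}\Big)^{h+1}=\big(\tfrac43\,2^{-16\eta}\big)^Me^{-o(M)},
\]
where we used \eqref{e:size} and $h\le w=o(M)$. The claim follows from the choice of $\eta$.
\end{proof}

\begin{lemma}[\textbf{Without a small cover the transition is fast}]
\label{l:no}
In case {\rm(No)}, $C_h(G,\{a\})\le1$ for large $m$.
\end{lemma}

\begin{proof}
Let $t_0=R^{-1/2}=2^{-2gq}$, and let $Y$ be the set of nodes of $W$ that are not adjacent to $a$ at time $t_0$. If $Y$ meets every test, then $\{x\colon|Y\cap W_x|>g\}$ is a vertex cover. Indeed, a hyperedge that avoids this set would give a test disjoint from $Y$. So in that case $|Y|\ge gm/2$. Each node of $W$ lies in $Y$ independently with probability $p(t_0)\le t_0$, and therefore
\begin{equation}
\label{e:cover}
\P(Y\text{ meets every test})\le2^w\,t_0^{gm/2}=2^{w-M}.
\end{equation}

Condition on the evolution of the edges at $a$ up to time $t_0$, and suppose that $Y$ misses a test $T$. Call a copy of $T$ \emph{early} if its $M$ potential edges undergo exactly one flip during $[0,t_0]$, and this flip deletes an edge to $Z$. At time $t_0$ an early copy has residual degree at most $h$ with respect to $\{a\}$, so it belongs to $A_{t_0}$. The copies are early independently, each with probability at least $t_0e^{-Mt_0}\ge t_0/2$. By Chernoff's bound, $|A_{t_0}|\ge\sqrt R/4$ except with probability at most $e^{-\sqrt R/16}$.

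Given the state at time $t_0$, the edges are present at time $t_0+\frac12$ independently, each with probability at least $p(\frac12)>\frac14$. If $|A_{t_0}|\ge\sqrt R/4$, then the free set is empty at that time except with probability at most $M(3/4)^{\sqrt R/4}$. Since $\sqrt R\ge m^6$, these two errors are negligible compared with the bound in \eqref{e:cover}. Thus $\P(\tau>t_0+\frac12)\le2^{w-M+1}$ for large $m$. By the Markov property and Lemma~\ref{l:escape} with $k=1$,
\[
C_h(G,\{a\})\le t_0+\tfrac12+2^{w-M+1}n^2(4/3)^M=\tfrac12+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
The upper bound is Lemma~\ref{l:escape} with $k=1$. For the hardness, use the construction with the given value of $h$, and apply Lemmas~\ref{l:yes} and \ref{l:no} and the bound \eqref{e:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Use the construction with $h=w$, and put $\beta=\alpha/(w-\frac12)$. Then $\beta<1$, $\alpha/\beta\notin\mathbb Z$ and $\lceil\alpha/\beta\rceil=h$. The node $a$ has degree $h$, so the closure of $\emptyset$ is $\{a\}$ and $C_h(G)=C_h(G,\{a\})$. Lemmas~\ref{l:yes} and \ref{l:no} give the gap, and \eqref{e:size} bounds $N$.

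The greedy algorithm first selects $a$, then a copy of residual degree $h+1$, and then only nodes of residual degree at most $1$. So $d^*=h+1$, and $\beta(d^*-1)=\alpha w/(w-\frac12)$ lies in $(\alpha,1)$ for large $m$.

For the last claim of the theorem, apply the reduction with $\varepsilon/2$. By \eqref{e:size}, for large $m$ an estimate within ratio $n^{\mathcal O(1)}(\frac43-\varepsilon)^M$ exceeds $1$ in case (Yes) and is at most $1$ in case (No).
\end{proof}

\subsection{Proof of the explicit formula}

\begin{proof}[Proof of Theorem~\ref{t:formula}]
Since $A_0\ne V$, we have $1/n\le C_h(G)\le n^2\Theta_k$ by \eqref{e:trivial} and Lemma~\ref{l:escape}. Moreover, $\log\Theta_i\le M2^{-i}$ for all $i\ge0$.

Suppose first that $M<2^{k+4}(k+1)\ell$. Then $\log\Theta_k$ is at most $1$ if $k>\log_2M$, and at most $16(k+1)\ell=\mathcal O((h+1)\log^2n)$ otherwise. Since $\Pi\le1$, the claim follows. From now on we assume that
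\begin{equation}
\label{e:case2}
M\ge2^{k+4}(k+1)\ell,
\end{equation}
so that $k\le\log_2M$ and $\ell\le M/16$.

The degree of a node jumps from $j$ to $j+1$ at rate $M-j$ and to $j-1$ at rate $j$. By the ruin formula for birth-death chains, $\pi_d$ is the probability that, starting from $d$, it reaches $\{\ell,\dots,M\}$ before $h$. Below $\ell$ a jump goes up with probability at least $\frac{15}{16}$, so $\pi_d\ge\frac12$. The drift there is at least $M/2$, so the exit time from the open interval $(h,\ell)$ has mean at most $2\ell/M\le1$.

\medskip\noindent
\emph{Upper bound.} Let $\zeta$ be the largest of these exit times over $v\notin A_0$, so that $\E[\zeta]\le N$. Let $J$ be the number of nodes that exit at $h$. All of them belong to $A_\zeta$. Put $i=\lceil\log_2M\rceil$. By independence and $1-\pi_d\le\pi_d$,
\[
\P(J<i)\le\Pi\sum_{j<i}\binom Nj\le n^i\,\Pi.
\]
At time $\zeta$ we apply Lemma~\ref{l:escape}, with parameter $i-1$ if $J\ge i$ and with parameter $k$ otherwise. Since $\Theta_{i-1}\le e^2$, this gives
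\begin{equation}
\label{e:up}
C_h(G)\le N+e^2n^2+n^{i+2}\,\Pi\,\Theta_k.
\end{equation}

\medskip\noindent
\emph{Lower bound.} We use Lemma~\ref{l:trap} with $g=\lceil3\log_2n\rceil$ and $z=\frac12$. Each node added in the closure blocks at most $h$ new nodes. So $|\partial A_0|\le hk$, and at most $hk^2$ edges meet $A_0$. With probability at least $n^{-hk^2}$ the first flips delete exactly these edges. This changes neither $A_s$ nor the degrees outside $A_0$.

Restart time at this point and put $t_1=12\ell/M\le1$. With probability $e^{-12k\ell}$ no edge at $A_0$ flips during $[0,t_1]$, and then residual degrees with respect to $A_0$ equal degrees. Call $v\notin A_0$ \emph{safe} if its degree exceeds $h$ throughout $[0,t_1]$ and is at least $\ell$ at time $t_1$. There are three ways for $v$ not to be safe.
\begin{itemize}
\item[-] Its degree reaches $h$ before $\{\ell,\dots,M\}$. This has probability $1-\pi_{d_v}$.
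\item[-] Its degree reaches $\{\ell,\dots,M\}$ and then hits $h$ within time $1$. By Lemma~\ref{l:trap}(i) with $A=\emptyset$, and because the edges at $v$ flip at total rate $M$, this has probability at most $Mn^{-3}$.
\item[-] Its degree at time $t_1$ is below $\ell$. Each edge is then present with probability at least $p(t_1)\ge t_1/3$, so this has probability at most $2^\ell(1-t_1/6)^M\le2^\ell e^{-2\ell}\le n^{-3}$.
\end{itemize}
Hence $v$ is safe with probability at least $\pi_{d_v}-n^{-2}\ge\pi_{d_v}(1-2n^{-2})$. By independence, all $v\notin A_0$ are safe with probability at least $\Pi/2$. On all these events $A_{t_1}=A_0$ and the free set is $U$, so by \eqref{e:case2} Lemma~\ref{l:trap}(ii) applies at time $t_1$. Therefore
\begin{equation}
\label{e:low}
C_h(G)\ge n^{-hk^2}e^{-12k\ell}\,\frac\Pi2\,\frac{\Theta_k}{11n^2}\,(eM)^{-(h+1)}=\Pi\,\Theta_k\,e^{-\mathcal O((h+1)\log^3n)}.
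\end{equation}
The theorem follows from \eqref{e:trivial}, \eqref{e:up} and \eqref{e:low}.
\end{proof}

\section{Conclusion}

We have determined how far the order $1/\lambda$ found in \cite{S} can be refined by efficient computation, in the range $-\beta<\alpha<1$ with $\alpha/\beta\notin\mathbb Z$. The mean time until the first node of $V$ activates is easy to estimate, because the nodes of $V$ evolve independently until then. After that they interact through the nodes that are blocked. The remaining mean time is at most $n^2(4/3)^M/\lambda$ to leading order, and it is NP-hard to decide whether it is near that value on the exponential scale or at most $1/\lambda$.

Two questions remain. The first is whether the threshold is still $4/3$ when $\alpha/\beta$ is an integer. The second concerns fixed exponents and the initial state $\mathbf 1_U$. There Theorem~\ref{t:formula} gives a quasi-polynomial ratio, and we do not know whether a constant ratio can be achieved in polynomial time.

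\end{document}
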